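# From Conformal Predictions to Confidence Regions of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal confidence regions (CCR) turn prediction intervals into a region for the parameter of a regression model. They are valid in finite samples when the noise falls on each side of zero with conditional probability at least $b$, but they are conservative and need not shrink. We strengthen the CCR guarantee under the same assumption. First, we give a subregion with the same coverage bound, which becomes an equality for continuous median-zero noise and continuous scores. Second, a weighted vote reduces the region further, at an arbitrarily small cost in coverage. With $m$ labels and a model of complexity $v$, every remaining parameter violates the noise assumption by $O\big(v\log(ebm/v)/(bm)\big)$ in mean square. This holds for nonlinear models, every input distribution and every unknown law of independent noise, and a version holds under arbitrary heteroskedasticity. A matching lower bound shows that the dependence on $m$, $v$ and $b$ is optimal, including the logarithm.

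## 1 Introduction

A confidence region should contain the true parameter and exclude parameters that the data contradict. Classical regions achieve both through a likelihood or a normal approximation. Distribution-free regions achieve the first under much weaker conditions, but their size is usually analyzed only for linear models with well-behaved inputs and noise. We seek

*finite-sample validity and optimal size, without regularity assumptions on the inputs or the noise.*

**Background.** Consider the model
$$Y=f_{\theta_\star}(X)+\xi .$$
We observe an iid labelled sample $\mathcal D_0=\{(X_i,Y_i)\}_{i\le m}$ and an independent iid unlabelled sample $X'_1,\dots,X'_n$ with the same input law. From conformal intervals $\Gamma$ built on $\mathcal D_0$, Guille-Escuret and Ndiaye (2024a) define the CCR
$$\Theta_k=\Big\{\theta:\sum_{l=1}^n\mathbf 1\{f_\theta(X'_l)\in\Gamma(X'_l)\}\ge k\Big\},\qquad 1\le k\le n .$$
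Their strongest guarantee is for split conformal prediction with $n_{\rm cal}$ calibration points and $i_\alpha=\lceil(1-\alpha)(n_{\rm cal}+1)\rceil\le n_{\rm cal}$. Under Assumptions 2.1 and 2.2 below,
$$\mathbb P(\theta_\star\in\Theta_k)\ge H(k):=\mathbb E\,F_k(Q'),\qquad Q'=\Big(1-\frac{1-Q}{b}\Big)_+ , \tag{1}$$
where $F_k(p)=\mathbb P(\mathrm{Bin}(n,p)\ge k)$ and $Q\sim\mathrm{Beta}(i_\alpha,n_{\rm cal}+1-i_\alpha)$.

Their experiments show coverage of at least 99.6% at a nominal 90%, and they list the failure to shrink as a limitation. For example, take a linear model with $\|X\|\le1$ and $\Gamma(x)=[\hat\theta^\top x\pm\hat q]$. Then $\Theta_k$ contains a ball of radius $\hat q$, which stays at the scale of the noise.

**Contributions.**

1. We construct $\Theta_k^\circ\subseteq\Theta_k$ with coverage at least $H(k)$, and exactly $H(k)$ in the continuous median-zero case (Proposition 3.1).
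2. Our main result gives $\Theta_k^\dagger\subseteq\Theta_k^\circ$ with coverage at least $H(k)-\gamma$ and a finite-sample size bound in which $\gamma$ enters only through $\log(1/\gamma)$ (Theorem 3.3).
3. We show that no valid region has a better worst-case size, up to a universal constant (Theorem 3.4).
4. We show that $H(k)$ cannot be increased in (1), and that a positive loss $\gamma$ is necessary in item 2 (Proposition 3.5).

Proofs are in Appendix B. The letters $C,c$ denote positive universal constants that may change between occurrences. Suprema are assumed measurable.

## 2 Confidence Set for Noise-free Outputs

Each labelled point casts two votes on a parameter $\theta$:
$$\phi_i^+(\theta)=\mathbf 1\{Y_i\ge f_\theta(X_i)\},\qquad \phi_i^-(\theta)=\mathbf 1\{Y_i\le f_\theta(X_i)\}.$$
Let $p_\theta^\pm(x)$ be the probability that $\phi_i^\pm(\theta)=1$ given $X_i=x$.

**Assumption 2.1.** For a known $b\in(0,1/2]$, we have $p^+_{\theta_\star}(x)\ge b$ and $p^-_{\theta_\star}(x)\ge b$ for all $x$.

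The case $b=1/2$ says that zero is a conditional median of the noise.

**Assumption 2.2.** The real-valued score $s(x,y)$ is built on the training part of $\mathcal D_0$, and all sets $\{y:s(x,y)\le t\}$ are intervals. We have $\Gamma(x)=\{y:s(x,y)\le\hat q\}$, where $\hat q$ is the $i_\alpha$-th smallest calibration score.

Let $T_\theta(x)=s(x,f_\theta(x))$ be the score of the noise-free output. By Assumption 2.2, $s(x,\cdot)$ cannot fall below $T_\theta(x)$ on both sides of $f_\theta(x)$. Define the *outer side* by $o_\theta(x)=+$ if $s(x,y)\ge T_\theta(x)$ for all $y\ge f_\theta(x)$, and $o_\theta(x)=-$ otherwise. We replace each calibration score by
$$S_i(\theta)=\begin{cases}T_\theta(X_i)&\text{if }\phi_i^{o_\theta(X_i)}(\theta)=1,\\-\infty&\text{otherwise.}\end{cases}$$
Let $\hat q(\theta)$ be the $i_\alpha$-th smallest of these values, and set $\Gamma_\theta(x)=\{y:s(x,y)\le\hat q(\theta)\}$.

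**Proposition 2.3.** Under Assumptions 2.1 and 2.2, $\Gamma_\theta(x)\subseteq\Gamma(x)$ for all $\theta$ and $x$. The conditional coverage
$$Q^\circ=\mathbb P\big(f_{\theta_\star}(X)\in\Gamma_{\theta_\star}(X)\mid\mathcal D_0\big)$$
stochastically dominates $Q'$. The two have the same law if $b=1/2$, $\mathbb P(\xi=0)=0$, and $T_{\theta_\star}(X)$ has no atoms given the training data.

## 3 Confidence Set for the Model Parameter

### 3.1 Split Conformal Prediction with Exact Coverage

We test each parameter against its own intervals:
$$\Theta_k^\circ=\Big\{\theta:\sum_{l=1}^n\mathbf 1\{f_\theta(X'_l)\in\Gamma_\theta(X'_l)\}\ge k\Big\}.$$

**Proposition 3.1.** Under Assumptions 2.1 and 2.2, $\Theta_k^\circ\subseteq\Theta_k$ for every sample, and $\mathbb P(\theta_\star\in\Theta_k^\circ)\ge H(k)$. Equality holds under the last conditions of Proposition 2.3.

### 3.2 Aggregation by Weighted Voting

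The evidence against a wrong $\theta$ is strongest where $f_\theta$ is far from $f_{\theta_\star}$. The best weights for the votes depend on the unknown noise law. For independent noise, however, they are always monotone in $f_\theta-f_{\theta_\star}$. We therefore weight the points by rank.

Fix a class $\mathcal H$ of real functions of the input. The default choice is the class of all differences $f_\theta-f_{\theta'}$.

**Definition 3.2.** The *ranking dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,x'):h(x)>h(x')\}$, $h\in\mathcal H$.

With the default choice, it is at most $d$ for linear models in $\mathbb R^d$. For a ReLU architecture with $W$ weights and depth $L$ it is $O(WL\log W)$, by the VC bound of Bartlett et al. (2019) applied to four copies of the network.

**Ranks.** For $h\in\mathcal H$, sort the $m$ labelled points by decreasing $h(X_i)$, with smaller indices first in a tie. Let $r_i(h)\in\{0,1/m,\dots,(m-1)/m\}$ be the fraction of points placed before $i$.

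**Profiles.** Let $\rho(u)=\min\{1,(2-2u)_+\}$. For $1\le J\le1+\lceil\log_2m\rceil$, let $\mathcal L_J$ consist of the functions
$$\Lambda(u)=\max_{0\le j\le J}a_j\,\rho(2^ju),\qquad a_0\le\dots\le a_J=1,\quad a_j\in\{0,2^{-J},2^{1-J},\dots,1\}.$$
There are at most $\binom{2J+1}{J}\le4^J$ of them. We regard $J$ as part of the description of $\Lambda$. Each profile gives a finite set of weight vectors
$$\mathcal W_\Lambda=\big\{(\Lambda(r_i(h)))_{i\le m}:h\in\mathcal H\big\}.$$

**Thresholds.** Fix $\gamma\in(0,1)$, and let $B_1,\dots,B_m$ be iid Bernoulli$(b)$, independent of the data. For $\Lambda\in\mathcal L_J$, let $k_\Lambda$ be the largest number such that
$$\mathbb P_B\Big(\min_{w\in\mathcal W_\Lambda}\sum_iw_iB_i<k_\Lambda\Big)\le\frac{\gamma}{2\cdot8^J}. \tag{2}$$
Our regions are
$$\Theta^{\rm w}=\Big\{\theta:\sum_iw_i\phi_i^\pm(\theta)\ge k_\Lambda\text{ for both signs, all }\Lambda\text{ and all }w\in\mathcal W_\Lambda\Big\},\qquad \Theta_k^\dagger=\Theta_k^\circ\cap\Theta^{\rm w}.$$

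### 3.3 Coverage and Size

Assumption 2.1 need not identify $\theta_\star$, so no bound in a fixed norm can hold for all distributions. We measure instead how much a parameter violates the assumption:
$$\Delta_\theta^\pm(x)=\Big(1-\frac{p_\theta^\pm(x)}b\Big)_+,\qquad D(\theta)=\mathbb E\big[\Delta_\theta^+(X)^2+\Delta_\theta^-(X)^2\big].$$
Thus $D(\theta)=0$ exactly when $\theta$ satisfies Assumption 2.1 at almost every input. Section 5 derives bounds in norm.

A *witness* against $\theta$ is a function $g=G\circ h$, with $h\in\mathcal H$ and $G:\mathbb R\to[0,1]$ nondecreasing, such that $g\le\Delta_\theta^+$ everywhere or $g\le\Delta_\theta^-$ everywhere. Its decreasing rearrangement is
$$g^*(u)=\sup\{t\in[0,1]:\mathbb P(g(X)\ge t)\ge u\}.$$

**Theorem 3.3.** Suppose Assumptions 2.1 and 2.2 hold and $\mathcal H$ has ranking dimension at most $v$, an integer with $1\le v\le bm$. For $\gamma,\delta\in(0,1)$, put
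$$\varepsilon_m=\frac{v\log(ebm/v)+\log(1/(\gamma\delta))}{bm}.$$

**(i) Coverage.** We have $\Theta_k^\dagger\subseteq\Theta_k$ for every sample, and
$$\mathbb P(\theta_\star\in\Theta^{\rm w})\ge1-\gamma,\qquad \mathbb P(\theta_\star\in\Theta_k^\dagger)\ge H(k)-\gamma .$$

**(ii) Size under arbitrary noise.** With probability at least $1-\delta$, every witness $g$ against every $\theta\in\Theta^{\rm w}$ satisfies $\mathbb E\,g(X)^2\le C\varepsilon_m$ and
$$\int_\pi^1g^*(u)^2\,du\le C\,\frac{v\log(e/\pi)+\log(1/(\gamma\delta))}{bm}\qquad\text{for all }\pi\in[1/m,1]. \tag{3}$$

**(iii) Size under independent or location-scale noise.** Let $\xi=\sigma(X)\xi_0$, with $\sigma>0$ and $\xi_0$ independent of $X$. Suppose $\mathcal H$ contains all the functions $(f_\theta-f_{\theta'})/\sigma$. Then, with probability at least $1-\delta$,
$$D(\theta)\le C\varepsilon_m\qquad\text{for all }\theta\in\Theta^{\rm w},\text{ hence for all }\theta\in\Theta_k^\dagger. \tag{4}$$

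In particular, the default class gives (4) whenever the noise is independent of the input. No moment, density or symmetry condition is used. An unknown scale $\sigma$ is handled by including its candidates in $\mathcal H$.

The region $\Theta^{\rm w}$ can be used alone at level $1-\beta$, with $\gamma=\beta$. It can also be intersected with a black-box CCR, at a cost $\gamma$ in coverage. If $H(k)>1-\beta$, the choice $\gamma=H(k)-(1-\beta)$ gives a subset of $\Theta_k$ at the same nominal level. Taking $\gamma$ as small as $1/(2bm)$ does not change the order of $\varepsilon_m$.

### 3.4 Optimality

Call a region *$\beta$-valid* if it covers $\theta$ with probability at least $1-\beta$ under every law for which $\theta$ satisfies Assumption 2.1. It may use $m$ labelled points, any number of unlabelled points, randomization, and knowledge of the input law.

**Theorem 3.4.**

**(a)** For every model, law of $(X,Y)$, $\beta$-valid region $\Theta$ and parameter $\theta$,
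$$\mathbb P(\theta\in\Theta)\ge\max\Big\{1-\sqrt{bmD(\theta)},\ \tfrac12e^{-2bmD(\theta)}\Big\}-\beta .$$

**(b)** There is a universal $v_0$ with the following property. For $\beta\le1/4$ and $v_0\le v\le bm$, there exist a model whose differences have ranking dimension at most $v$, an input law, and an independent noise satisfying Assumption 2.1, such that every $\beta$-valid region obeys
$$\mathbb P\Big(\sup_{\theta\in\Theta}D(\theta)\ge c\,\frac{v\log(ebm/v)}{bm}\Big)\ge\frac12 .$$
If $v\le(bm)^{1/3}$, the model can be taken linear, of dimension at most $v$.

Part (b) matches the first term of $\varepsilon_m$. Part (a) accounts for the second when $\gamma=\delta=\beta$: any parameter with $D(\theta)<\log(1/(4\beta))/(2bm)$ survives with probability greater than $\beta$.

Part (a) also gives a comparison at each individual distribution. Suppose a $1/4$-valid region with $m_0$ labels, even one designed for the true law, excludes $\theta$ with probability at least $1/2$. Then $D(\theta)\ge1/(16bm_0)$. In the setting of (4), $\Theta^{\rm w}$ excludes all such parameters at once, with probability at least $1-\delta$, as soon as
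$$m\ge Cm_0\big[v\log(ebm/v)+\log(1/(\gamma\delta))\big].$$

Finally, the loss $\gamma$ cannot be removed.

**Proposition 3.5.** There are a model with two parameter values and a score such that, for all $m,n,k,\alpha$:

- the worst-case coverage of $\Theta_k$ equals $H(k)$;
- under a noiseless law, every region contained in $\Theta_k$ with guaranteed coverage $H(k)$ retains a parameter with $D(\theta)=1/2$ with probability at least $H(k)$.

## 4 Related Work

**Conformal prediction.** The Beta law in (1) is due to Vovk (2012). Medarametla and Candès (2021) showed that conformal intervals cover a conditional median with at most twice the miscoverage, and that this factor is sharp. The first part of Proposition 3.5 adapts their example. For residual scores, the vote on the outer side is essentially the event used in Residual Intervals Inversion (Guille-Escuret and Ndiaye, 2024b). We use it to lower the calibration scores.

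**Confidence regions.** Calibration by Bernoulli signs, as in (2), is used by Coudin and Dufour (2009) and Chernozhukov, Hansen and Jansson (2009). Dufour and Taamouti (2010) derive the optimal sign weights against a specified alternative, and Theorem 3.4(a) is a standard two-point bound of the same kind. Rosen and Ura (2019) calibrate a supremum over instruments in binary response models and bound its power at a given alternative. Multiscale tests are developed by Dümbgen and Spokoiny (2001), by Dümbgen (2007) for convex median curves, and by Armstrong and Chan (2016) for conditional moment inequalities. Our scale-dependent error budget follows this literature. For Sign-Perturbed Sums (Csáji, Campi and Weyer, 2015), Szentpéteri and Csáji (2024) prove finite-sample diameter bounds in linear models with symmetric, light-tailed noise.

Related rates are known for point estimation. ρ-estimators attain squared Hellinger risk of order $v\log(m/v)/m$ over VC classes with a modelled noise family (Baraud, Birgé and Sart, 2017; Baraud and Chen, 2020). Compton and Schramm (2026) adapt, up to logarithms, to unknown mixtures of symmetric log-concave noises in linear regression with sub-Gaussian inputs. We know of no earlier confidence region, valid under Assumption 2.1 alone, with a sharp size bound over arbitrary input laws, noise laws and nonlinear models.

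Our proofs also borrow standard tools. VC classes of pairwise comparisons are common in ranking (Clémençon, Lugosi and Vayatis, 2008). Lemma B.3 follows the self-bounding argument for local maximal inequalities (Giné and Koltchinskii, 2006). Theorem 3.4(b) uses the second-moment method for mixtures (Ingster and Suslina, 2003).

## 5 Applications

### 5.1 Rates under Heteroskedastic Noise

Let $\omega:\mathbb R\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$. Suppose that, for all $x$ and all $t$ with $\omega(t)>0$,
$$\max\{\mathbb P(\xi\ge t\mid X=x),\ \mathbb P(\xi\le-t\mid X=x)\}\le b\,(1-\omega(t)).$$
The noise may otherwise depend on $x$ arbitrarily, and $\omega$ need not be known. For the default class, $\omega(f_\theta-f_{\theta_\star})$ and $\omega(f_{\theta_\star}-f_\theta)$ are witnesses. On the event of Theorem 3.3(ii), every $\theta\in\Theta^{\rm w}$ therefore satisfies
$$\mathbb E\,\omega\big(|f_\theta(X)-f_{\theta_\star}(X)|\big)^2\le C\varepsilon_m. \tag{5}$$

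**Regular linear models.** Suppose $\mathbb P(|u^\top X|\ge\|u\|)\ge\kappa\ge4/m$ for all $u\in\mathbb R^d$, in some norm. One of the two witnesses then has $g^*\ge\omega(\|\theta-\theta_\star\|)$ on $(0,\kappa/2]$. Taking $\pi=\kappa/4$ in (3) gives
$$\omega(\|\theta-\theta_\star\|)^2\le C\,\frac{d\log(e/\kappa)+\log(1/(\gamma\delta))}{\kappa bm}.$$
When $\omega$ is linear near zero, this is the classical radius $\sqrt{d/m}$, with no factor $\log m$.

**Heavy-tailed inputs.** Let $f_\theta(x)=\theta x$, $b=1/2$ and $\xi\sim\mathcal N(0,1)$ independent of $X$, with $\mathbb P(|X|\ge t)=t^{-a}$ for $t\ge1$ and some $a\in(0,2)$. The left side of (5) is at least $c\min\{1,|\theta-\theta_\star|^a\}$. The radius is thus $O((\log m/m)^{1/a})$, which is faster than $m^{-1/2}$.

**Infinite-dimensional models.** Suppose every $f_\theta$ is uniformly within $\eta$ of a linear space of dimension $v$, and take that space as $\mathcal H$. Choose $h\in\mathcal H$ uniformly within $2\eta$ of $f_\theta-f_{\theta_\star}$. Then $\omega(\pm h-2\eta)$ are witnesses, so every $\theta\in\Theta^{\rm w}$ satisfies
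$$\mathbb E\,\omega\big(|f_\theta(X)-f_{\theta_\star}(X)|-4\eta\big)^2\le C\varepsilon_m .$$

### 5.2 Mixed Integer Linear Program

Like CCR, $\Theta^{\rm w}$ has a mixed integer description for linear models. Restrict $\theta$ to a bounded box and take $M$ large. Since the weights are nonnegative, $\theta\in\Theta^{\rm w}$ if and only if there are binary variables $z_i^\pm$ with
$$Y_i-M(1-z_i^-)\le\theta^\top X_i\le Y_i+M(1-z_i^+),\qquad \sum_iw_iz_i^\pm\ge k_\Lambda\quad\text{for all }\Lambda,\ w\in\mathcal W_\Lambda .$$
There are $O(m^2)$ profiles and, by Sauer's lemma, at most $(m^2+1)^d$ rankings.

**Conclusion.** The assumption behind CCR supports a smaller region with exact coverage in the continuous median-zero case. For an arbitrarily small additional loss in coverage, it also supports a region whose size adapts to the noise and the inputs at the optimal worst-case rate.

## References

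- Armstrong, T. and Chan, H. P. (2016). Multiscale adaptive inference on conditional moment inequalities. *J. Econometrics* 194.
- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
- Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics* 152.
- Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
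- Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econom. J.* 12.
- Csáji, B., Campi, M. and Weyer, E. (2015). Sign-perturbed sums. *IEEE Trans. Signal Process.* 63.
- Dufour, J.-M. and Taamouti, A. (2010). Exact optimal inference in regression models under heteroskedasticity and non-normality of unknown form. *Comput. Statist. Data Anal.* 54.
- Dümbgen, L. (2007). Confidence bands for convex median curves using sign-tests. arXiv:math/0609285.
- Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.
- Guille-Escuret, C. and Ndiaye, E. (2024a). From conformal predictions to confidence regions. arXiv:2405.18601.
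- Guille-Escuret, C. and Ndiaye, E. (2024b). Finite sample confidence regions for linear regression parameters using arbitrary predictors. arXiv:2401.15254.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Li, Y., Long, P. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62.
- Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. arXiv:2102.07967.
- Rosen, A. and Ura, T. (2019). Finite sample inference for the maximum score estimand. arXiv:1903.01511.
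- Szentpéteri, S. and Csáji, B. (2024). Sample complexity of the Sign-Perturbed Sums method. arXiv:2409.01243.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

## A Additional Discussions

**Limitations.** The constants are not optimized, and we report no experiments. The thresholds (2) involve a minimum over all rankings, and we give no efficient algorithm for them in high dimension. The factor $v\log(ebm/v)$ is optimal in the worst case, but particular models may allow less. Under arbitrary heteroskedasticity we control the witnesses, which can be smaller than $\Delta_\theta^\pm$. As in CCR, $b$ must be known.

## B Proofs

### B.1 Exact coverage

**Proof of Propositions 2.3 and 3.1.** If $Y_i$ lies on the outer side, then $s(X_i,Y_i)\ge T_\theta(X_i)$. Hence $S_i(\theta)\le s(X_i,Y_i)$ in all cases, so $\hat q(\theta)\le\hat q$. Both inclusions follow.

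Condition on the training data and write $T=T_{\theta_\star}(X)$. Let $\Psi$ be the distribution function of $S_i(\theta_\star)$ on $[-\infty,\infty)$. The outer side is a function of the input, so Assumption 2.1 gives
$$1-\Psi(t)\ge b\,\mathbb P(T>t),\qquad t\in[-\infty,\infty). \tag{6}$$
Represent the scores as $S_i(\theta_\star)=\Psi^{-1}(U_i)$ with iid uniform $U_i$. The order statistic $Q=U_{(i_\alpha)}$ has the Beta law in (1), and $\Psi(\hat q(\theta_\star))\ge Q$. Evaluating (6) at $\hat q(\theta_\star)$ gives $Q^\circ\ge Q'$.

Under the additional conditions, (6) is an equality and the only atom of $\Psi$ is at $-\infty$, with mass $1-b$. Then $\Psi(\hat q(\theta_\star))=\max\{Q,1-b\}$, so $Q^\circ=Q'$.

Given $\mathcal D_0$, the unlabelled votes for $\theta_\star$ are iid Bernoulli$(Q^\circ)$. Thus $\mathbb P(\theta_\star\in\Theta_k^\circ)=\mathbb EF_k(Q^\circ)$, and $F_k$ is nondecreasing. ∎

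### B.2 Deviations of weighted votes

Besides symmetrization, Sauer's lemma and Dudley's entropy integral, we use four published results.

- **(F1)** (Haussler, 1995.) For any probability measure and $t\in(0,1]$, a class of indicators of VC dimension at most $v$ has an $L_1$ $t$-net, contained in the class, of size at most $e(v+1)(2e/t)^v$.
- **(F2)** (Ledoux and Talagrand, 1991, Theorem 4.12.) For Rademacher signs $\chi_i$, bounded $\mathcal T\subset\mathbb R^m$ and 1-Lipschitz maps $\zeta_i$ vanishing at zero, $\mathbb E\sup_{t\in\mathcal T}|\sum\chi_i\zeta_i(t_i)|\le2\,\mathbb E\sup_{t\in\mathcal T}|\sum\chi_it_i|$.
- **(F3)** (Klein and Rio, 2005, Theorem 1.1.) Let $Z=\max_a\sum_i\psi_{a,i}(U_i)$ over finitely many $a$. Suppose the $U_i$ are independent, the summands are centered and lie in $[-1,1]$, and each sum has variance at most $V$. Then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp\{-t^2/(2V+4\mathbb EZ+3t)\}$ for $t>0$.
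- **(F4)** (Li, Long and Srinivasan, 2001.) Let $\mathcal A$ have VC dimension at most $v'$, and let $\nu,\delta'\in(0,1/2]$ satisfy $m\nu\ge C(v'\log(1/\nu)+\log(1/\delta'))$. With probability at least $1-\delta'$, the empirical measure $P_m$ of $m$ iid draws from $P$ satisfies $|P_mA-PA|\le(P_mA+PA+\nu)/5$ for all $A\in\mathcal A$. In particular, $PA\ge\nu$ implies $P_mA\ge\nu/2$.

In the rest of this subsection the inputs are fixed.

**Lemma B.1.** The labels can be generated together with two sequences $(U_i^+)$ and $(U_i^-)$, each iid uniform, so that for all $\theta$ and $i$,
$$\mathbf 1\{U_i^\pm<p_\theta^\pm(X_i)\}\le\phi_i^\pm(\theta)\le\mathbf 1\{U_i^\pm\le p_\theta^\pm(X_i)\}.$$

*Proof.* Let $\Phi_i$ be the conditional distribution function of $Y_i$. Set $Y_i=\Phi_i^{-1}(U_i^-)$ and $U_i^+=1-U_i^-$. Then $Y_i\le y$ if and only if $U_i^-\le\Phi_i(y)$. Also, $U_i^->\Phi_i(y-)$ implies $Y_i\ge y$, which in turn implies $U_i^-\ge\Phi_i(y-)$. Take $y=f_\theta(X_i)$. ∎

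Fix $\Lambda\in\mathcal L_J$. The vectors of $\mathcal W_\Lambda$ are permutations of one another, so
$$\mu_\Lambda=b\sum_iw_i,\qquad V_\Lambda=b\sum_iw_i^2$$
do not depend on $w\in\mathcal W_\Lambda$. The profile is nonincreasing, and it is at least $a_j$ on $(2^{-j-2},2^{-j-1}]$. Therefore
$$\frac{V_\Lambda}{bm}\ge\int_0^1\Lambda^2\ge\frac14\sum_{j=0}^J2^{-j}a_j^2\ge2^{-J-2}. \tag{7}$$

**Lemma B.2.** Let $A=e\,2^{J+2}$. For every probability measure $\nu$ on $\{1,\dots,m\}$ and $t\in(0,1]$, the set $\mathcal W_\Lambda$ has an $L_2(\nu)$ $t$-net of size at most $(A/t)^{2v}$.

*Proof.* Put $c_h(i,l)=\mathbf 1\{h(X_{\max(i,l)})>h(X_{\min(i,l)})\}$. This indicator determines which of $i$ and $l$ is placed first, so
$$|r_i(h)-r_i(h')|\le\frac1m\sum_l|c_h(i,l)-c_{h'}(i,l)|.$$
By Jensen's inequality, $\|r(h)-r(h')\|^2_{L_2(\nu)}\le\|c_h-c_{h'}\|_{L_1(\nu\otimes{\rm Unif})}$. By (F1), the rank vectors have an $\eta$-net of size at most $e(v+1)(2e/\eta^2)^v\le(2e/\eta)^{2v}$. Since $\Lambda$ is $2^{J+1}$-Lipschitz, it suffices to take $\eta=t\,2^{-J-1}$. ∎

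For iid uniform $U_i$ and $\lambda,a\in[0,1]$, define
$$\zeta_i^\lambda(a)=\int_0^a\mathbf 1\{U_i\le b(1-\lambda t)\}\,dt,\qquad\text{so that}\qquad\mathbb E\zeta_i^\lambda(a)=ba-\tfrac12b\lambda a^2 .$$
For $\lambda=0$ this is a weighted Bernoulli$(b)$ vote. For $\lambda>0$ it will be a Lipschitz upper bound on the weighted vote for a wrong parameter.

**Lemma B.3.** There is a universal $C_1\ge1$ such that, for each $\lambda\in[0,1]$ and $x>0$, with probability at least $1-e^{-x}$,
$$Z:=\max_{w\in\mathcal W_\Lambda}\Big|\sum_i\zeta_i^\lambda(w_i)-\mu_\Lambda+\tfrac12\lambda V_\Lambda\Big|\le C_1\Big(\sqrt{V_\Lambda(vJ+x)}+vJ+x\Big).$$

*Proof.* Write $V=V_\Lambda$, $B_i=\mathbf 1\{U_i\le b\}$, and
$$N=\sum_iB_i,\qquad\Sigma=\max_w\sum_iB_iw_i^2\le N,\qquad R=\mathbb E\max_w\Big|\sum_i\chi_iB_iw_i\Big|.$$
Given $U_i$, the map $\zeta_i^\lambda$ is 1-Lipschitz, vanishes at zero, and satisfies $\zeta_i^\lambda(w_i)=\zeta_i^\lambda(B_iw_i)$. Symmetrization and (F2) give $\mathbb EZ\le4R$. The same argument for the 2-Lipschitz map $a\mapsto a^2$ on $[0,1]$ gives
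$$V\le\mathbb E\Sigma\le V+8R .$$

Condition on $(B_i)$ with $N\ge1$, and apply Lemma B.2 to the uniform measure on $\{i:B_i=1\}$. For $t\le\sqrt N$, the vectors $(B_iw_i)_i$ have a Euclidean $t$-net of size at most $(A\sqrt N/t)^{2v}$. Their norms are at most $\sqrt\Sigma$. Dudley's bound gives
$$\mathbb E_\chi\max_w\Big|\sum_i\chi_iB_iw_i\Big|\le C\int_0^{\sqrt\Sigma}\sqrt{v\log(A\sqrt N/t)}\,dt\le C\sqrt{v\,\Sigma\log(A^2N/\Sigma)},$$
where all terms are zero if $\Sigma=0$.

The function $(y,z)\mapsto y\log(A^2z/y)$ is jointly concave. Jensen's inequality, the bounds on $\mathbb E\Sigma$ and (7) yield
$$R^2\le Cv\,\mathbb E\Sigma\,\log\frac{A^2bm}{\mathbb E\Sigma}\le CvJ\,(V+8R).$$
Hence $\mathbb EZ\le C(\sqrt{VvJ}+vJ)$.

Each sum has variance at most $\sum_i\mathbb E(B_iw_i)^2=V$. Apply (F3) to the centered sums and their negatives. With probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{(2V+4\mathbb EZ)x}+3x\le2\,\mathbb EZ+\sqrt{2Vx}+4x .\qquad∎$$

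### B.3 Proof of Theorem 3.3

**Coverage.** Condition on the inputs. By Lemma B.1 and Assumption 2.1, $\phi_i^\pm(\theta_\star)\ge\mathbf 1\{U_i^\pm<b\}$. For each sign these lower bounds are iid Bernoulli$(b)$. By (2),
$$\mathbb P(\theta_\star\notin\Theta^{\rm w})\le2\sum_{J\ge1}4^J\frac{\gamma}{2\cdot8^J}=\gamma .$$
Proposition 3.1 and a union bound complete (i).

For (ii), set $x_J=\log\big(4\cdot8^J/(\gamma\delta)\big)$ and $L_J=vJ+x_J$.

**Step 1: a large profile below the violation forces rejection.** We show that, with probability at least $1-\delta/2$, the following holds for all $\theta\in\Theta^{\rm w}$, both signs, all $J$, $\Lambda\in\mathcal L_J$, $w\in\mathcal W_\Lambda$ and $\lambda\in[0,1]$:
$$\lambda w_i\le\Delta_\theta^\pm(X_i)\text{ for all }i\quad\Longrightarrow\quad\lambda^2V_\Lambda\le100\,C_1^2L_J. \tag{8}$$

Condition on the inputs and put $\lambda_\Lambda=10C_1\sqrt{L_J/V_\Lambda}$. If $\lambda_\Lambda>1$, then (8) is immediate. Otherwise $L_J\le V_\Lambda$. Since $e^{-x_J}\le\gamma/(2\cdot8^J)$, Lemma B.3 with $\lambda=0$ gives
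$$k_\Lambda\ge\mu_\Lambda-2C_1\sqrt{V_\Lambda L_J}.$$
Now apply Lemma B.3 with $\lambda=\lambda_\Lambda$ and $x=x_J$ to each of the sequences $(U_i^\pm)$. The total failure probability over all these profiles is at most $2\sum_J4^Je^{-x_J}\le\delta/2$. Outside the failure event, every $w\in\mathcal W_\Lambda$ satisfies
$$\sum_i\zeta_i^{\lambda_\Lambda}(w_i)\le\mu_\Lambda-5C_1\sqrt{V_\Lambda L_J}+2C_1\sqrt{V_\Lambda L_J}<k_\Lambda. \tag{9}$$
This event does not involve $\theta$.

Suppose the premise of (8) holds with $\lambda\ge\lambda_\Lambda$. If $w_i>0$, then $p_\theta^\pm(X_i)\le b(1-\lambda_\Lambda w_i)$. By Lemma B.1, $\phi_i^\pm(\theta)=1$ then forces $\zeta_i^{\lambda_\Lambda}(w_i)=w_i$. Hence $w_i\phi_i^\pm(\theta)\le\zeta_i^{\lambda_\Lambda}(w_i)$ for every $i$, and (9) contradicts $\theta\in\Theta^{\rm w}$. This proves (8).

**Step 2: a profile below each witness.** Work on the event of Step 1. Let $g=G\circ h$ be a witness against $\theta\in\Theta^{\rm w}$, fix $J$, and define
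$$c_j=\min\{g(X_i):r_i(h)<2^{-j}\},\qquad0\le j\le J .$$
This sequence is nondecreasing. We claim that
$$\sum_{j=0}^J2^{-j}c_j^2\le\frac{CL_J}{bm}. \tag{10}$$

Put $\lambda=c_J$, which we may assume positive. Round $c_j/\lambda$ down to $a_j\in\{0,2^{-J},2^{1-J},\dots,1\}$, and let $\Lambda\in\mathcal L_J$ be the resulting profile. Since $\rho(2^ju)=0$ for $u\ge2^{-j}$, we have $\lambda\Lambda(r_i(h))\le g(X_i)$ for all $i$. So (8) applies.

The rounding gives $c_j^2\le\lambda^2(4a_j^2+4^{-J})$. Moreover $2\cdot4^{-J}\le2^{-J}a_J^2$. Using (7),
$$\sum_{j=0}^J2^{-j}c_j^2\le5\lambda^2\sum_{j=0}^J2^{-j}a_j^2\le\frac{20\lambda^2V_\Lambda}{bm}.$$
Now (8) proves (10).

**Step 3: from the sample to the input law.** Let $\mathcal A$ be the class of sets $\{G\circ h\ge t\}$, over all $h\in\mathcal H$, nondecreasing $G$ and real $t$. A nonempty trace of such a set on points $z_1,\dots,z_N$ has the form $\{z_i:h(z_i)\ge h(z_l)\}$ for some $l$. For each $l$, it is determined by the comparisons on the $N$ pairs $(z_l,z_i)$. If $N\ge v$ points are shattered, Sauer's lemma therefore gives $2^N\le1+N(eN/v)^v$. Thus $\mathcal A$ has VC dimension at most $Cv$.

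Call $j\ge2$ *good* if $m2^{-j}\ge C_2L_j$, for a large universal $C_2$. Apply (F4) at each good $j$, with $\nu=2^{1-j}$ and $\delta'=e^{-x_j}$. With probability at least $1-\delta/2$, for all good $j$, every set in $\mathcal A$ of probability at least $2^{1-j}$ contains at least $m2^{-j}$ sample points.

The set $\{g\ge g^*(2^{1-j})\}$ has probability at least $2^{1-j}$. Ranking by $h$ lists the values $g(X_i)$ in nonincreasing order, so this set contains the first $\lceil m2^{-j}\rceil$ points. These are exactly the points with $r_i(h)<2^{-j}$. Hence $c_j\ge g^*(2^{1-j})$ for good $j$.

Every other $j\in[2,J]$ has $2^{-j}<C_2L_J/m$. The sum of $2^{1-j}$ over those $j$ is therefore at most $4C_2L_J/m$. Since $g^*$ is nonincreasing and at most one, (10) gives
$$\int_{2^{1-J}}^1(g^*)^2\le\sum_{j=2}^J2^{1-j}g^*(2^{1-j})^2\le2\sum_{j=2}^J2^{-j}c_j^2+\frac{4C_2L_J}{m}\le\frac{CL_J}{bm}.$$
Taking $J=1+\lceil\log_2(1/\pi)\rceil$ proves (3). Finally, $\mathbb Eg(X)^2\le\pi+\int_\pi^1(g^*)^2$, and the choice $\pi=v/(bm)$ completes (ii).

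**Location-scale noise.** Let $h=(f_\theta-f_{\theta_\star})/\sigma$ and $G_\pm(t)=(1-\mathbb P(\pm\xi_0\ge t)/b)_+$. Both $G_\pm$ are nondecreasing, both $\pm h$ belong to $\mathcal H$, and $\Delta_\theta^\pm=G_\pm\circ(\pm h)$. So $\Delta_\theta^+$ and $\Delta_\theta^-$ are themselves witnesses, and (iii) follows from (ii). ∎

### B.4 Proof of Theorem 3.4

The laws compared in each argument have the same input distribution. Unlabelled data and randomization therefore do not affect the likelihood ratios.

**Part (a).** Let $P$ be the true law. Since $p_\theta^++p_\theta^-\ge1\ge2b$, at most one of the two is below $b$ at a given $x$. Where $p=p_\theta^+(x)<b$, reweight the conditional law of $Y$ to give mass $b$ to $\{Y\ge f_\theta(x)\}$ and mass $1-b$ to its complement. If $p=0$, place the mass $b$ at $f_\theta(x)$. Proceed symmetrically where $p_\theta^-(x)<b$, and change nothing elsewhere.

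Under the resulting law $P'$, the parameter $\theta$ satisfies Assumption 2.1. At a modified input, the conditional Kullback–Leibler divergence is that of Bernoulli$(p)$ from Bernoulli$(b)$, which is at most $(b-p)^2/(b(1-b))$. Hence
$$\mathrm{KL}(P^{\otimes m}\,\|\,P'^{\otimes m})\le2bmD(\theta).$$
Validity gives $P'(\theta\notin\Theta)\le\beta$. The inequalities of Pinsker and of Bretagnolle–Huber give the two bounds.

**Part (b).** We use two models, each depending on an integer $\ell$ with $1\le\ell\le bm$. Put $M=bm/\ell$. By Bertrand's postulate, choose a prime $q\in[q_0,2q_0]$, where $q_0=192M/\log(eM)$. Since $\log(eM)\le3M^{1/3}$,
$$q\ge64M^{2/3},\qquad\frac M{q-1}\le\frac{\log(eM)}{96}\le\frac{\log q}4. \tag{11}$$

Both models contain $f_{\theta_\star}=0$ and $q^\ell$ functions $f_\tau$. Each $f_\tau$ equals $1$ on a set $A_\tau$ of probability $1/q$, and lies in $[-q^2,0]$ elsewhere.

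Under the true law $P$, the label is independent of $X$ and equals $-q^2,0,1$ with probabilities $1-b,\,b/2,\,b/2$. Assumption 2.1 holds for $\theta_\star$. Also $\Delta_\tau^+=1/2$ on $A_\tau$, so
$$D(\tau)\ge\frac1{4q}\ge c\,\frac{\ell\log(ebm/\ell)}{bm}. \tag{12}$$

Let $\psi_\tau=(q\mathbf 1_{A_\tau}-1)/(q-1)$. Under $P_\tau$, give the same three values the conditional probabilities
$$1-b,\qquad\tfrac b2(1-\psi_\tau(x)),\qquad\tfrac b2(1+\psi_\tau(x)).$$
On $A_\tau$ we then have $p_\tau^+=b$ and $p_\tau^-=1$. Elsewhere, $p_\tau^+\ge b$ and $p_\tau^-\ge1-b$. So $\tau$ satisfies Assumption 2.1 under $P_\tau$.

Let $E$ be the event that $\Theta$ contains some $\tau$. Validity gives $P_\tau(E)\ge3/4$ for each $\tau$. Let $\bar L$ be the average of the likelihood ratios $dP_\tau^{\otimes m}/dP^{\otimes m}$. By Cauchy–Schwarz, $9/16\le P(E)\,\mathbb E_P\bar L^2$. A direct computation gives
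$$\mathbb E_P\bar L^2=\mathbb E_{\tau,\tau'}\big(1+b\,\mathbb E_X\psi_\tau\psi_{\tau'}\big)^m\le\mathbb E_{\tau,\tau'}\exp\big(bm\,\mathbb E_X\psi_\tau\psi_{\tau'}\big), \tag{13}$$
with $\tau,\tau'$ independent and uniform. It remains to bound (13) by $9/8$, with $cv\le\ell\le v$. Then $P(E)\ge1/2$, and (12) finishes the proof.

*General model.* Let $X$ be uniform on $\mathbb F_q^{\ell+1}$. For $\tau\in\mathbb F_q^\ell$, let $f_\tau$ be the indicator of
$$A_\tau=\{x:x_0=\tau_1x_1+\dots+\tau_\ell x_\ell\}.$$
The model consists of these functions and zero. A set shattered by linear subspaces is linearly independent, so the sets $A_\tau$ have VC dimension at most $\ell+1$. The comparisons made by a difference on $N$ pairs are determined by two model functions on $2N$ points. Shattering $N\ge\ell+1$ pairs therefore requires
$$2^N\le\big(1+(2eN/(\ell+1))^{\ell+1}\big)^2 .$$
Thus the ranking dimension is at most $v_0\ell$ for a universal integer $v_0\ge3$. Take $\ell=\lfloor v/v_0\rfloor$.

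Distinct sets $A_\tau$ are pairwise independent. So $\mathbb E_X\psi_\tau\psi_{\tau'}$ is zero for $\tau\ne\tau'$, and equals $1/(q-1)$ for $\tau=\tau'$. By (11), (13) is at most
$$1+q^{-\ell}e^{\ell M/(q-1)}\le1+q^{-3\ell/4}\le9/8 .$$

*Linear model.* Take $\ell=\lfloor v/3\rfloor$. Let $(j,z)$ be uniform on $\{1,\dots,\ell\}\times\{1,\dots,q\}$. The input $X\in\mathbb R^{3\ell}$ has $(1,z,z^2)$ in its $j$-th block and zeros elsewhere. For $\tau\in\{1,\dots,q\}^\ell$, the function $f_\tau=1-(z-\tau_j)^2$ is linear in $X$ and has the required form, with $A_\tau=\{z=\tau_j\}$.

Given $j$, the mean of $\psi_\tau\psi_{\tau'}$ is $1/(q-1)$ if $\tau_j=\tau'_j$, and $-1/(q-1)^2$ otherwise. The events $\{\tau_j=\tau_j'\}$ are independent and have probability $1/q$. By (11), (13) is at most
$$\big(1+q^{-1}e^{M/(q-1)}\big)^\ell\le\exp(\ell q^{-3/4}).$$
If $v\le(bm)^{1/3}$, then $\ell\le\sqrt M$, while $q^{3/4}\ge22\sqrt M$. The bound is therefore at most $e^{1/22}<9/8$. ∎

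### B.5 Proof of Proposition 3.5

Let $X$ be uniform on $(0,1)$, let $f_\theta(x)=x\,\mathbf 1\{x>\theta\}$ for $\theta\in\{0,1/2\}$, and let $s(x,y)=|y|$. When the labels lie in $[0,1]$, we have $\mathbb P(0\in\Theta_k)=\mathbb EF_k(\hat q)$.

Under $P_0$, let $Y=BX$ with an independent $B\sim$ Bernoulli$(b)$. Then $\theta=0$ satisfies Assumption 2.1. The score has quantile function $u\mapsto(1-(1-u)/b)_+$, so $\hat q$ has the law of $Q'$. Hence $P_0(0\in\Theta_k)=H(k)$, which together with (1) proves the first claim.

Under $P_1$, let $Y=f_{1/2}(X)$, so that $D(0)=1/2$. For $t\in[0,1]$,
$$P_1(Y>t)=1-\max\{t,1/2\}\ge b(1-t)=P_0(Y>t).$$
Thus $\hat q$ is stochastically larger under $P_1$, and $P_1(0\in\Theta_k)\ge H(k)$.

Let $\Theta\subseteq\Theta_k$ have guaranteed coverage $H(k)$. Then $P_0(0\in\Theta_k\setminus\Theta)=0$. Since $P_1$ is absolutely continuous with respect to $P_0$, this event is also null under $P_1$. Therefore $P_1(0\in\Theta)\ge H(k)$. ∎
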